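# Long-term Welfare from Nearly Myopic Recommendations: A Square-Root Law

Claude

*Autonomous unpublished manuscript*

## Abstract

When content providers need a minimum audience to stay on a platform, a welfare-maximizing recommender must sometimes withhold a user's favorite provider in order to support another. We ask how much welfare remains if each such sacrifice must be small. For rewards in $[0,1]$, suppose every recommendation must be within $\varepsilon$ of the user's best surviving provider. We show that the worst-case fraction of optimal long-run welfare that can be retained is $(1-o(1))\sqrt{2\varepsilon}$ as $\varepsilon\to0$, whatever the numbers of users and providers. A polynomial-time algorithm attains this fraction by selecting providers and adding a fixed boost of at most $\varepsilon$ to each one's score. The same constant is the approximation threshold: achieving ratio $\sqrt{2\varepsilon}$ is NP-hard, even when a nearly perfect solution needs no sacrifice at all. We also obtain a cube-root law when only the average sacrifice is bounded, and determine the effect of the embedding dimension.

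## 1 Introduction

A recommender system (RS) decides which providers receive an audience, and hence which providers remain available. Mladenov et al. (2020) model this with *viability thresholds*: a provider leaves unless it receives enough traffic. They show that the *myopic* policy, which always recommends the best available provider, can reach a poor equilibrium. They replace it with an optimal constrained matching.

That matching does two things. It *curates*, by choosing the providers that survive. It also *steers*, by sending a user to one survivor when she prefers another. Steering is visible to users, since the better provider is still on the platform, and a user who is steered too far may ignore the recommendation. Yet the optimal matching can give a user reward $0$ while reward $1$ is available.

In this work we cap steering at $\varepsilon$ per recommendation and determine what the cap costs. Curation alone guarantees no positive fraction of optimal welfare. A cap of $\varepsilon$, however, buys much more than an $\varepsilon$ fraction: the worst case is asymptotically $\sqrt{2\varepsilon}$. One additive score boost per provider suffices to reach this bound, and arbitrary personalized steering cannot improve it. Unless P = NP, efficient algorithms cannot guarantee more even relative to the best solution that obeys the cap.

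The square root has a simple explanation. If a small boost cannot find a provider an audience, nearly all users must have a noticeably better option. If this obstruction occurs many times in succession, the best options must be good for nearly everyone. So an RS can either sustain many providers at once or find a few with broad appeal.

## 2 Challenges for Nearly Myopic Matching

We first define bounded steering, and then illustrate its consequences with two examples.

### 2.1 A Formalization of Steering

We use the cumulative-reward model of Mladenov et al. (2020), with the traffic in an epoch normalized to one. There are finitely many query types $q$, with positive shares $\mu_q$ summing to one, and a finite provider set $\mathcal C$. Matching $q$ to $c$ gives reward $r(q,c)\ge0$. Provider $c$ has threshold $\nu_c\in(0,1]$. We write $\nu(V)=\sum_{c\in V}\nu_c$, and similarly for other weights.

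A *matching* $\pi$ on a nonempty set $V\subseteq\mathcal C$ divides each type's traffic among $V$. The *load* of $c$ is $\ell_c=\sum_q\mu_q\pi_{qc}$. The pair $(V,\pi)$ is an *equilibrium* if $\ell_c\ge\nu_c$ for every $c\in V$. Its social welfare is
$$SW=\sum_{q,c}\mu_q\pi_{qc}\,r(q,c),$$
and $\mathrm{OPT}$ is the largest welfare of an equilibrium. Any equilibrium is reached after one epoch of playing $\pi$, since providers outside $V$ receive nothing and leave.

Define
$$M_q(V)=\max_{c\in V}r(q,c),\qquad F(V)=\sum_q\mu_qM_q(V),\qquad F(\emptyset)=0.$$
The function $F$ is monotone and submodular.

**Definition 1.** The *steering* of a match $(q,c)$ is $M_q(V)-r(q,c)$. An equilibrium is *$\varepsilon$-myopic* if every match it uses has steering at most $\varepsilon$. It is *$\varepsilon$-boosted* if, for some $b\in[0,\varepsilon]^V$, every query is matched to maximizers of $r(q,c)+b_c$ over $V$, with ties divided as the RS chooses.

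Every $\varepsilon$-boosted equilibrium is $\varepsilon$-myopic. Let $\mathrm{OPT}_\varepsilon$ be the largest welfare of an $\varepsilon$-myopic equilibrium. A single provider always forms one. Our main object is
$$\rho(\varepsilon)=\inf\ \mathrm{OPT}_\varepsilon/\mathrm{OPT},$$
where the infimum is over instances with rewards in $[0,1]$ and $\mathrm{OPT}>0$.

### 2.2 Suboptimality of Nearly Myopic Policies

The first example explains why the cap is imposed only after curation. There are two equally common types. Each has a specialist, who gives it reward $1$ and gives the other type $0$. A generalist gives both types $1/2$. All thresholds are $1$. If a cap $\varepsilon<1/2$ applies while all three providers are present, each specialist receives half the traffic and everyone leaves.

The second example, the *ladder*, shows that curation does not remove the difficulty. Providers $0,\dots,L-1$ each have threshold $1/L$ and their own *fans*, of share $(1-\eta)/L$. The remaining share $\eta>0$ is nobody's fan. Provider $j$ gives reward $1$ to its fans and $j\varepsilon'$ to everyone else, where $\varepsilon'$ slightly exceeds $\varepsilon$.

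Keeping all providers gives welfare at least $1-\eta$. Under the cap, a provider can serve only its fans whenever a higher-numbered provider survives, and its fans are too few. Only one provider survives, so
$$\mathrm{OPT}_\varepsilon\le 1/L+L\varepsilon'.$$
Taking $L\approx\varepsilon^{-1/2}$ gives a ratio of about $2\sqrt\varepsilon$. In particular, $\rho(0)=0$.

## 3 Solving the Bounded-Steering Problem

We now show that a tapered version of the ladder is asymptotically the worst case. Complete proofs are in Appendix A. Statements about running time assume rational input.

### 3.1 Score Boosts: A Square-Root Guarantee

Our guarantee needs no upper bound on rewards.

**Theorem 1.** *Given an instance and $\varepsilon>0$, a deterministic polynomial-time algorithm finds an $\varepsilon$-boosted equilibrium with the following properties.*

*(i) $SW\ge\min\{\mathrm{OPT}/30,\ \sqrt{\varepsilon\,\mathrm{OPT}/40}\}$.*

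*(ii) If $x=\mathrm{OPT}/\varepsilon\ge2$, then, for an absolute constant $C$,*
$$SW\ge\bigl(1-Cx^{-1/10}\log x\bigr)\sqrt{2\varepsilon\,\mathrm{OPT}}.$$

Part (i) follows by grouping providers according to their dual prices in the matching LP.

For part (ii), we divide almost all of a near-optimal pool of providers into $L$ *layers*. Each layer can survive on its own with boosts of at most $\varepsilon$. Each also beats any given later layer by $\varepsilon$ on almost all queries. A typical query therefore obtains its best reward from one layer, and roughly $0,\varepsilon,2\varepsilon,\dots$ or more from the others. The layers' welfares thus sum to about $\mathrm{OPT}+\varepsilon L^2/2$ or more. Up to lower-order terms, the best layer achieves
$$\mathrm{OPT}/L+\varepsilon L/2\ \ge\ \sqrt{2\varepsilon\,\mathrm{OPT}}.$$

The difficulty is that providers added to a layer take traffic from those already in it. We control this by building each layer around an approximately stable committee, which no provider can beat on many queries.

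### 3.2 Tightness: The Tapered Ladder

Placing more providers on the lower rungs of the ladder gives the matching constant. Replacing each provider by a set-packing instance gives a computational barrier at the same value.

**Theorem 2.** *Fix $\varepsilon\in(0,1/2)$. There is $\delta<\sqrt{2\varepsilon}$ such that the following hold for every $\eta>0$, with rewards in $[0,1]$ and all thresholds equal.*

*(i) Some instance has $\mathrm{OPT}\ge1-\eta$ and $\mathrm{OPT}_\varepsilon\le\delta$.*

*(ii) It is NP-hard to distinguish $\mathrm{OPT}_0\ge1-\eta$ from $\mathrm{OPT}_\varepsilon\le\delta$.*

**Corollary 1.** *As $\varepsilon\to0$, we have $\rho(\varepsilon)=(1-o(1))\sqrt{2\varepsilon}$. Unless P = NP, the best polynomial-time approximation ratio for $\mathrm{OPT}_\varepsilon$, with rewards in $[0,1]$, is also $(1-o(1))\sqrt{2\varepsilon}$.*

*Proof.* Theorem 2 gives both upper bounds. If $\mathrm{OPT}\le1/80$ and $\varepsilon\le1/1800$, Theorem 1(i) gives $SW\ge\sqrt{2\varepsilon}\,\mathrm{OPT}$. If $\mathrm{OPT}>1/80$, use Theorem 1(ii) and $\sqrt{\mathrm{OPT}}\ge\mathrm{OPT}$. ∎

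### 3.3 Extensions

**Average steering.** An RS might instead bound $F(V)-SW$. This is the loss that a short experiment against the myopic policy would measure. The exponent then changes.

**Theorem 3.** *For rewards in $[0,1]$, the worst-case fraction of $\mathrm{OPT}$ attainable by equilibria with $F(V)-SW\le\tau$ is $\Theta(\tau^{1/3})$ as $\tau\to0$.*

**Embeddings.** Rewards are often inner products of $d$-dimensional embeddings. This improves the order of the guarantee only when $d$ is below about $\varepsilon^{-1/2}$.

**Theorem 4.** *Among instances with $r(q,c)=q^\top c\in[0,1]$ and $q,c\in\mathbb R^d$, the infimum of $\mathrm{OPT}_\varepsilon/\mathrm{OPT}$ is $\Theta(\max\{\sqrt\varepsilon,1/d\})$, uniformly over $d\ge1$ and $\varepsilon\in(0,1/2)$.*

## 4 Related Work

Mladenov et al. (2020) study a trade-off between welfare and maximum regret through examples, a penalty term and simulations. Their regret compares a user's utility with her ideal policy, so it includes losses caused by departed providers. Steering isolates the part caused by passing over a surviving provider. To our knowledge, no worst-case trade-off between steering and welfare was previously known.

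Ben-Porat and Torkan (2023) show that algorithms that never subsidize providers can incur linear regret in a bandit version of the model. Huttenlocher et al. (2024) let users leave when recommendations fall below an absolute quality floor. They show that the myopic policy can then have ratio zero, and that constant-factor approximation is NP-hard. Our floor depends on the surviving providers, and it admits a constant ratio for every fixed $\varepsilon>0$. Like their reduction, ours encodes conflicts between providers through shared users. Requiring assignment to the nearest open facility, the analogue of $\varepsilon=0$, appears in Armon's (2011) work on metric min-max $r$-gatherings.

Several of our tools come from other areas. Reading dual prices as score adjustments is standard for assignment problems (Shapley and Shubik, 1971). Lemma 5 is a known stable-committee result of Jiang et al. (2020), with a worse constant; Song and Nguyen (2026) improve their constant. We prove the version we need using the rounding method of Jiang et al. The search-tree argument in Lemma 4 comes from the sortedness test of Ergün et al. (2000). Our reduction uses the conflict graph of Feige et al. (1996), and Theorem 4 uses barycentric spanners (Awerbuch and Kleinberg, 2008).

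## 5 Conclusion

An RS that keeps every recommendation within $\varepsilon$ of the best available one can guarantee a $(1-o(1))\sqrt{2\varepsilon}$ fraction of optimal long-run welfare, and no more. Curation and fixed score boosts achieve this efficiently.

The error term in Theorem 1(ii) decays slowly, so part (i) is the relevant bound for moderate $\varepsilon$. The exact value of $\rho(\varepsilon)$ at fixed $\varepsilon$ remains open, as do the analogous trade-offs for slates and non-linear utilities.

## A Algorithms and Proofs

### A.1 Score Boosts and Theorem 1

#### A.1.1 Preliminaries

Write $W=\mathrm{OPT}$ and assume $W>0$. We picture traffic as a unit interval with measure $\mu$, divided among the types, so that a matching partitions the interval.

**Observation 1.** *Suppose $\pi$ matches queries to maximizers of $r(q,c)+b_c$ over $V$. Let $T\subseteq V$ be a nonempty set of providers who meet their thresholds and whose boosts lie in an interval of length $\varepsilon$. Then $T$ has an $\varepsilon$-boosted equilibrium that retains every match $\pi$ makes to $T$. Its welfare is at least $F(T)-\varepsilon$.*

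To see this, send the remaining queries to their highest-scoring providers in $T$, and shift the boosts into $[0,\varepsilon]$.

**Lemma 1 (boosts).** *For nonempty $V$, we can compute in polynomial time $b\in[0,\varepsilon]^V$ and a matching to maximizers of $r(q,c)+b_c$ such that*
$$b_c>0\ \Rightarrow\ \ell_c\le\nu_c,\qquad \ell_c<\nu_c\ \Rightarrow\ b_c=\varepsilon.$$
*If $\nu(V)\le1$, we can also compute a welfare-maximizing equilibrium on $V$ and boosts $b\ge0$, with no cap, such that queries go to maximizers and $b_c>0$ implies $\ell_c=\nu_c$.*

*Proof.* Maximize $SW-\varepsilon\sum_cz_c$ over matchings and $z\ge0$, subject to $\ell_c+z_c\ge\nu_c$. Let $b_c$ be optimal multipliers of these constraints. Dual feasibility gives $0\le b_c\le\varepsilon$. By complementary slackness, queries go to maximizers, $b_c>0$ implies $\ell_c+z_c=\nu_c$, and $z_c>0$ implies $b_c=\varepsilon$. For the second statement, omit $z$. ∎

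**Lemma 2 (pool).** *For $\theta>0$, we can compute in polynomial time a set $P$ and weights $w_c\ge\theta\nu_c$ on $P$ such that $w(P)\ge W-\theta$ and $F(T)\ge w(T)$ for all $T\subseteq P$.*

*Proof.* Start from $P=\emptyset$. While some provider $c$ would increase $F(P)$ by at least $\theta\nu_c$, add it and record the increase as $w_c$. Then $F(P)=w(P)$, and submodularity gives $F(T)\ge w(T)$. If $V^*$ is the provider set of an optimal equilibrium, then at termination
$$W\le F(V^*)\le F(P)+\theta\nu(V^*)\le w(P)+\theta.\qquad∎$$

Each of the next two proofs uses a power of two that depends on $W$. Since $\max_cF(\{c\})\le W\le|\mathcal C|\max_cF(\{c\})$, only polynomially many values need to be tried. The algorithm tries them all, considers every singleton as well, and returns the best equilibrium found.

#### A.1.2 Proof of Theorem 1(i)

Take a pool $P$ with $\theta\in[2W/5,4W/5]$. Order it arbitrarily, and let $V$ be its longest prefix with $\nu(V)\le1/2$. If $V=P$, then $F(V)\ge W/5$. Otherwise the next provider $c$ satisfies
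$$F(V)+F(\{c\})\ge\theta/2\ge W/5.$$
Let $\omega$ be the best welfare among the singletons in $P$ and the equilibria constructed below. In both cases,
$$W/5\le F(V)+\omega.\tag{1}$$

Suppose $V\ne\emptyset$. Let $\pi$ and $b$ be the optimal equilibrium on $V$ and its uncapped boosts from Lemma 1. One equilibrium on $V$ sends a fraction $\nu_c$ of every type to each $c$, and all other traffic to its favorite provider. Hence $SW(\pi)\ge F(V)/2$.

Put $\Lambda=\max_cb_c$ and group providers by $\lfloor b_c/\varepsilon\rfloor$. There are at most $1+\Lambda/\varepsilon$ nonempty groups. Observation 1 turns each into an $\varepsilon$-boosted equilibrium, and their welfares sum to at least $SW(\pi)$.

Providers with positive boosts receive at most half the traffic. Every other query is matched to a provider with boost zero, whose score is at least that of a provider with boost $\Lambda$. Such a query has reward at least $\Lambda$. Group zero therefore gives $\omega\ge\Lambda/2$, and so
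$$F(V)\le2\omega(1+2\omega/\varepsilon).$$
This also holds if $V=\emptyset$. With (1), it gives $W\le15\omega+20\omega^2/\varepsilon$. One of the two terms is at least $W/2$, which proves the claim. ∎

#### A.1.3 Proof of Theorem 1(ii)

Rescale rewards so that $\varepsilon=1$. We use two lemmas, whose proofs follow in A.1.4. The first extracts a layer $T$ at the cost of discarding a small set $B$.

**Lemma 3 (one layer).** *Let $k\ge256$, and let $V\ne\emptyset$ have sizes $s_c$ with $\nu_c\le s_c\le k^{-3}$. In polynomial time we can find disjoint $T,B\subseteq V$, with $T\neq\emptyset$, and a $1$-boosted equilibrium on $T$, such that:*

*(a) $s(B)\le2k^{-5}+130\,s(T)/k$;*

*(b) every nonempty $T'\subseteq V\setminus(T\cup B)$ satisfies*
$$\mu\{q:M_q(T')>M_q(T)-1\}\le2k^{-2}+k^3\bigl(s(T)+s(B)+s(T')\bigr).$$

The second turns pairwise comparisons into a bound on total reward.

**Lemma 4 (almost sorted sequences).** *Let $Z_1,\dots,Z_L$ be nonnegative random variables with $\Pr[Z_j>Z_i-1]\le\beta$ for all $i<j$. If $\gamma=\beta\log_2L\le1$, then*
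$$\sum_i\mathbb E Z_i\ge\mathbb E\max_iZ_i+\tfrac12(1-\gamma)^2L^2-2L.$$

Let $k$ be the power of two with $k^{10}\le W<(2k)^{10}$. By increasing $C$, we may assume that $k$ exceeds any fixed constant. All constants hidden in $O(\cdot)$ are absolute.

Take a pool $P$ with $\theta=k^9$; it is nonempty because $W>\theta$. Put $s_c=w_c/\theta\ge\nu_c$. If some $s_c>k^{-3}$, then $F(\{c\})>k^6\ge\sqrt{2W}$, and that singleton suffices.

Otherwise, apply Lemma 3 to $P$, remove $T\cup B$, and repeat until nothing remains. This produces layers $T_1,\dots,T_L$ and discarded sets $B_1,\dots,B_L$. Let $\Phi=\max_iF(T_i)$. Some layer has welfare at least $\Phi-1$, so we may assume
$$\Phi\le\sqrt{2W}=O(k^5).$$

Lemma 2 gives $s(T_i)\le\Phi/\theta=O(k^{-4})$. Lemma 3(a) then gives $s(B_i)=O(k^{-5})$. For a random query $q$, put $Z_i=M_q(T_i)$. By Lemma 3(b), these variables satisfy the pairwise hypothesis of Lemma 4 with $\beta=O(1/k)$.

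If $L\ge k^6$, applying Lemma 4 to the first $k^6$ layers gives $\Phi=\Omega(k^6)$, a contradiction. Thus $L<k^6$, and $\gamma=O(\log k/k)\le1/2$. Applying the lemma to all layers and dividing by $L$ yields
$$\Phi\ge\frac{F(\bigcup_iT_i)}{L}+\frac{(1-\gamma)^2L}{2}-2.\tag{2}$$
In particular, $L\le8(\Phi+2)=O(k^5)$. The discarded providers therefore have total size $O(1)$, and
$$F\Bigl(\bigcup_iT_i\Bigr)\ge w(P)-\theta\sum_is(B_i)\ge W-O(k^9)=\bigl(1-O(1/k)\bigr)W.$$
The AM–GM inequality in (2) now gives
$$\Phi-1\ge(1-\gamma)\sqrt{2F\bigl(\textstyle\bigcup_iT_i\bigr)}-3\ge\bigl(1-O(\log k/k)\bigr)\sqrt{2W}.$$
Since $k=\Theta(W^{1/10})$, the theorem follows. ∎

#### A.1.4 Proofs of Lemmas 3 and 4

We need the following stable-committee lemma, proved in A.1.5. Set $M_q(\emptyset)=-1$.

**Lemma 5.** *Given positive sizes $s_c$ on $V$ and $\alpha>0$, we can compute in polynomial time $S\subseteq V$ with $s(S)\le\alpha$ such that every $c\in V$ satisfies*
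$$\mu\{q:r(q,c)>M_q(S)\}\le64s_c/\alpha.$$

*Proof of Lemma 3.* Run the following procedure.

> **Algorithm 1: Layer construction**
>
> 1. Obtain $S$ from Lemma 5 with $\alpha=k^{-2}$.
> 2. For each $c\in V$, let $A_c=\{q:r(q,c)>M_q(S)-1\}$. Set $D=\emptyset$.
> 3. Scan $V$ once. If at least $k^3s_c$ of the traffic in $A_c$ is unclaimed, let $c$ claim exactly that amount, and add $c$ to $D$.
> 4. Apply the first part of Lemma 1 to $S\cup D$.
> 5. Return the set $T$ of providers who meet their thresholds, and $B=D\setminus T$.

Claims serve only to select $D$; the matching in Step 4 need not respect them.

Let $X_c=\{q:r(q,c)>M_q(S)\}$. Then $\mu(X_c)\le64k^2s_c<1$, so $S\ne\emptyset$. Since claims are disjoint, $s(D)\le k^{-3}$. Thus
$$\nu(S\cup D)\le k^{-2}+s(D)\le2k^{-2}<1.\tag{3}$$
Loads sum to one, so $T\ne\emptyset$. Observation 1 gives the required equilibrium on $T$. By Lemma 1, (3) also bounds the traffic that Step 4 sends to providers with positive boosts.

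*(a)* Every $c\in B$ has boost $1$. On a query claimed by $c$, its score therefore exceeds $M_q(S)$, and so does the score of the provider $c'$ that receives the query. Either $c'$ has a positive boost, or $c'\in D$ and the query lies in $X_{c'}$. Counting the traffic claimed by $B$ gives
$$k^3s(B)\le k^{-2}+s(D)+64k^2s(D)\le k^{-2}+65k^2\bigl(s(T)+s(B)\bigr).$$
Since $65k^2\le k^3/2$, rearranging proves (a).

*(b)* Suppose Step 4 matches $q$ to a provider with boost zero. That provider belongs to $T$ by Lemma 1, and its reward is at least $M_q(S)$. Hence $M_q(T)\ge M_q(S)$ outside traffic of measure $2k^{-2}$.

No $c\in T'$ belongs to $D$, so less than $k^3s_c$ of $A_c$ remains unclaimed after Step 3. The total claimed traffic is $k^3s(D)$. Therefore
$$\mu\{q:M_q(T')>M_q(S)-1\}=\mu\Bigl(\bigcup_{c\in T'}A_c\Bigr)\le k^3\bigl(s(D)+s(T')\bigr).$$
Combining the two estimates with $D\subseteq T\cup B$ proves (b). ∎

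*Proof of Lemma 4.* Arrange $1,\dots,L$ in a binary search tree in which each index has at most $\log_2L$ proper ancestors. Say that a pair $i<j$ is *ordered* if $Z_i\ge Z_j+1$. Call an index *good* if its pair with each proper ancestor is ordered. The number $G$ of good indices is at least one, and a union bound gives $\mathbb EG\ge(1-\gamma)L$.

Any two good indices $i<j$ are ordered. Indeed, their lowest common ancestor $a$ satisfies $i\le a\le j$. If $a\in\{i,j\}$, the claim is immediate. Otherwise $Z_i\ge Z_a+1\ge Z_j+2$.

Remove one index attaining $\max_iZ_i$. At least $G-1$ good indices remain. Their values are nonnegative and pairwise at least one apart, so
$$\sum_iZ_i-\max_iZ_i\ge\frac{(G-1)(G-2)}2\ge\frac{G^2}2-2L.$$
Take expectations and apply Jensen's inequality. ∎

#### A.1.5 Proof of Lemma 5

We use the following theorem of Jiang and Leyton-Brown (2015). Suppose a game has rational payoffs and polynomially many players and actions, and expected payoffs under product distributions are computable in polynomial time. Then an exact rational correlated equilibrium with polynomial support is computable in polynomial time.

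Fix a nonempty set $Y$ of types and $\kappa>0$. Consider a game in which each $c\in V$ either enters or stays out. Each query in $Y$ goes to its favorite entrant, with fixed tie-breaking. An entrant earns its traffic minus $\kappa s_c$, and staying out earns zero. Expected traffic under independent entry is a sum, over types, of products of entry and non-entry probabilities, so the theorem applies.

Let $R$ be the random set of entrants in a correlated equilibrium. Nobody gains by always staying out, so summing payoffs gives
$$\kappa\,\mathbb Es(R)\le\mu(Y).$$
Nobody gains by always entering, so for every $c$,
$$\mathbb E\,\mu\{q\in Y:r(q,c)>M_q(R)\}\le\kappa s_c.$$

Let $t_q$ be the least $t$ with $\Pr[M_q(R)\le t]\ge1/8$. If $r(q,c)>t_q$, then $c$ beats $R$ on $q$ with probability at least $1/8$. Hence
$$\mu\{q\in Y:r(q,c)>t_q\}\le8\kappa s_c.\tag{4}$$
The set $Y'=\{q\in Y:M_q(R)<t_q\}$ has expected measure at most $\mu(Y)/8$. We can therefore find $R$ in the support with $8\mu(Y')+\kappa s(R)\le2\mu(Y)$. For this $R$,
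$$\mu(Y')\le\mu(Y)/4,\qquad s(R)\le2\mu(Y)/\kappa.$$
By (4), each $c$ beats $R$ on at most $8\kappa s_c$ of the traffic in $Y\setminus Y'$.

Start with all types and repeat on $Y'$, using $\kappa_i=4\cdot2^{-i}/\alpha$ in round $i=0,1,\dots$. Each round removes at least one type. Let $S$ be the union of the chosen sets. Then
$$s(S)\le\sum_i2\cdot4^{-i}/\kappa_i\le\alpha,$$
and each $c$ beats $S$ on traffic of measure at most $\sum_i8\kappa_is_c\le64s_c/\alpha$. ∎

### A.2 The Tapered Ladder and Theorem 2

#### A.2.1 Choice of Levels

We have
$$\sum_{j\ge0}\bigl(\sqrt{2\varepsilon}-j\varepsilon\bigr)_+>\int_0^\infty\bigl(\sqrt{2\varepsilon}-t\varepsilon\bigr)_+\,dt=1.$$
By continuity, there are rationals $\varepsilon'>\varepsilon$ and $\delta_0<\sqrt{2\varepsilon}$ with $\sum_j(\delta_0-j\varepsilon')_+>1$. For large $N$, we can thus choose nonnegative integers $n_0,\dots,n_h$ summing to $N$ with
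$$n_j/N+j\varepsilon'\le\delta_0<1\qquad(0\le j\le h).\tag{5}$$
Fix $\delta\in(\delta_0,\sqrt{2\varepsilon})$. We may assume that $\eta\le\delta-\delta_0$.

#### A.2.2 Proof of Theorem 2(i)

Take $N$ providers, with $n_j$ at level $j$. Each has threshold $1/N$ and its own fans, of share $(1-\eta)/N$. The remaining traffic is nobody's fan. A provider at level $j$ gives reward $1$ to its fans and $j\varepsilon'$ to everyone else. Keeping all providers gives $\mathrm{OPT}\ge1-\eta$.

Let $J$ be the highest surviving level in an $\varepsilon$-myopic equilibrium. Every query has an available reward of at least $J\varepsilon'$. A provider below level $J$ can therefore serve only its fans, and cannot survive. So all survivors have level $J$, and (5) gives $SW\le n_J/N+J\varepsilon'\le\delta$. ∎

#### A.2.3 Proof of Theorem 2(ii)

We first show that, given a family of equal-sized subsets of a finite set $\Omega$, it is NP-hard to distinguish these cases:

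- **Yes:** some pairwise disjoint subfamily covers at least a $1-\eta$ fraction of $\Omega$.
- **No:** every pairwise disjoint subfamily covers at most an $\eta$ fraction.

Put $\zeta=\eta/2$. By the PCP theorem and parallel repetition (Arora et al., 1998; Raz, 1998), there is a fixed alphabet over which it is NP-hard to distinguish satisfiable systems of two-variable constraints from systems in which no assignment satisfies more than a $\zeta$ fraction.

Take such a system with $m$ constraints. Create a set for each pair consisting of a constraint and an assignment to its two variables that satisfies it. Let $n$ be the number of sets. Give each constraint a block of $z=\lceil n^2/\zeta\rceil$ elements, contained in all its sets. Whenever two sets disagree on a variable, add a new element to both. Pad every set to size $z+n$ with private elements. At most $n^2\le\zeta|\Omega|$ elements lie outside the blocks.

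A satisfying assignment gives disjoint sets covering all blocks. Conversely, disjoint sets give consistent satisfying assignments to distinct constraints. In the second case there are at most $\zeta m$ of them, and they cover at most $\zeta mz+n^2\le\eta|\Omega|$ elements. This proves the claim.

Now take $N$ disjoint copies of the set system, with $n_j$ copies at level $j$. Elements are equally common query types, and sets are providers. Each provider's threshold is the total share of its elements. A provider at level $j$ gives reward $1$ to its elements and $j\varepsilon'$ to all other queries.

In the Yes case, keep the large disjoint subfamily in every copy. Each covered query strictly prefers the provider that contains it. The myopic matching is therefore an equilibrium, and $\mathrm{OPT}_0\ge1-\eta$.

In the No case, consider an $\varepsilon$-myopic equilibrium with highest level $J$. A survivor below level $J$ can serve only its own elements, and it needs all their traffic. These survivors are therefore pairwise disjoint, and together cover at most an $\eta$ share. Survivors at level $J$ cover at most $n_J/N$. Every uncovered query receives at most $J\varepsilon'$. By (5), $SW\le\delta_0+\eta\le\delta$. ∎

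### A.3 Proofs of Theorems 3 and 4

*Proof of Theorem 3.* For the lower bound, put $y=(\tau/200)^{1/3}$, assume $y\le1/30$, and set $\varepsilon=40y^2W$. The proof in A.1.2 gives an $\varepsilon$-boosted equilibrium of welfare at least $yW$, inside a pool with $\theta\ge2W/5$. Take an inclusion-minimal subset $T$ of its providers with $F(T)\ge yW$. By Observation 1, $T$ has an $\varepsilon$-boosted equilibrium.

If $T$ is a singleton, there is no steering and we are done. Otherwise minimality and subadditivity give $F(T)<2yW$, so $\nu(T)\le F(T)/\theta\le5y$. Leave exactly $\nu_c$ of each provider's traffic in place, and send all other traffic to its favorite in $T$. Then
$$F(T)-SW\le5y\varepsilon=200y^3W\le\tau,\qquad SW\ge yW(1-200y^2)\ge\tfrac79\,yW.$$

For the upper bound, let $L$ be the largest integer with $\tau<1/(2L^3)$. Use the ladder of Section 2.2 with $\eta=1/2$ and $\varepsilon'=1/L^2$. If two providers survive, the lower one needs non-fan traffic of at least $1/(2L)$, all steered by at least $1/L^2$. This exceeds the budget. A single provider gives welfare at most $3/(2L)$, while $\mathrm{OPT}\ge1/2$. The ratio is at most $3/L=O(\tau^{1/3})$. ∎

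*Proof of Theorem 4.* Theorem 1(i) gives a ratio of at least $\sqrt\varepsilon/30$. Next, among the provider vectors, choose a basis $c_1,\dots,c_{d'}$ of their span with maximum volume, where $d'\le d$. By Cramer's rule, every provider has coordinates in $[-1,1]$ in this basis. Since rewards are nonnegative, $r(q,c)\le\sum_ir(q,c_i)$ for all $q$ and $c$. Hence
$$\mathrm{OPT}\le\sum_iF(\{c_i\})\le d\,\mathrm{OPT}_0,$$
and the ratio is also at least $1/d$.

For the upper bound, use the ladder with $L=\min\{d,\lfloor\varepsilon^{-1/2}\rfloor\}$. Its reward matrix has $L\le d$ columns, so it has a $d$-dimensional inner-product representation. As $\eta\to0$ and $\varepsilon'\to\varepsilon$, the bound on its ratio tends to
$$1/L+L\varepsilon\le2/L=O(\max\{\sqrt\varepsilon,1/d\}).\qquad∎$$
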